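# A SHARP EXISTENCE THEOREM FOR ELLIPTIC IMPLICIT COMPLEMENTARITY SYSTEMS WITH CONVEX POINTWISE OBSTACLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the implicit complementarity system $u\ge M(u)+\psi$, $Au\ge f$. The same uniformly elliptic operator $A$ acts on every component, and $M:\mathbb R^m\to\mathbb R^m$ is Lipschitz with convex components. The system is solvable with a linear energy bound for all compatible data of finite energy if and only if $I-M$ is uniformly strictly semimonotone. For piecewise affine $M$, solvability alone is equivalent to this condition. The existence result extends to any solid cone when the boundary data vanish, and to completely continuous perturbations under an a priori bound.

**KEY WORDS AND PHRASES.** Implicit Complementarity Problem, Quasi-Variational Inequality, Completely-S Matrix.

**2020 AMS SUBJECT CLASSIFICATION CODES.** 49J40, 35J88, 90C33.

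## 1. INTRODUCTION.

The Implicit Complementarity Problem goes back to the work of Bensoussan and Lions on impulse control [2]. Isac and Goeleven [13] sought to carry the finite dimensional existence theory over to Banach spaces. On cones that are not locally compact, they require both mappings to take weakly convergent sequences to norm convergent ones. This excludes elliptic operators, and even the identity.

The general existence theorems now available for elliptic problems assume that the obstacle map is increasing, or compact in a suitable sense, or small [1], [14], [18]. An obstacle $M(u)(x)=M(u(x))$ that couples the components of a system need have none of these properties. The increasing case is the one that arises in optimal switching [12].

In finite dimensions, strict semimonotonicity is enough [15]. For matrices it is equivalent to the completely-S property [6], [7], which also governs the Skorokhod problem [3] and reflected Brownian motion [17] in an orthant. The closest second order results known to us concern obliquely reflected backward stochastic equations. They assume a spectral radius condition [16] or positivity of the reflection matrix [4], or they treat completely-S matrices with solutions in the probabilistic weak sense [8].

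We prove that the finite dimensional condition is exactly the right one for elliptic systems with convex pointwise obstacles and a common principal part (Theorem 3). For example, if $M$ is a matrix, the system is solvable for all compatible data if and only if $I-M$ is completely-S. This holds on every bounded open set, in every dimension, and with measurable coefficients. Theorems 1 and 2 give compactness of solutions and a Leray–Schauder principle, with complete continuity required only of the perturbations.

The difficulty is that multipliers can concentrate on many small sets, as in [5], so that complementarity is lost in the limit. We exclude this by a trace inequality for the multiplier (Proposition 2). Test functions with a signed oblique derivative are familiar from reflected diffusions [9]. Ours must also be convex and of arbitrarily small oscillation on the feasible set, and we obtain them by duality (Lemma 2).

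## 2. DEFINITION OF PROBLEM AND PRELIMINARIES.

Let $\Omega\subset\mathbb R^d$ be nonempty, bounded and open. Let $A=-\operatorname{div}(a\nabla\,\cdot)$, where $a$ is measurable, $a\xi\cdot\xi\ge\alpha|\xi|^2$ with $\alpha>0$, and $|a\xi|\le\beta|\xi|$. On vector functions, $A$ acts componentwise. We write $\|\cdot\|$ for the $L^2$ norm and give $E=H^1_0(\Omega)^m$ the norm $\|\nabla u\|$.

Let $Q\subset\mathbb R^m$ be a closed pointed convex cone with nonempty interior, and let $Q^*$ be its dual. Fix $e\in\operatorname{int}Q$ such that $|\lambda|\le e\cdot\lambda$ on $Q^*$. For $Q=\mathbb R^m_+$ we take $e=(1,\dots,1)$. Put
$$B=\{\ell\in Q^*\mid e\cdot\ell=1\},\qquad \mathbf K=\{u\in E\mid u(x)\in Q\text{ a.e.}\}.$$

Sobolev functions are always taken quasi-continuous. We use the following standard facts (see [10, Chapter 2]).

- A nonnegative element of $H^{-1}$ is a Radon measure that charges no set of zero capacity, and it acts on $H^1_0$ by integration.
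- If a Sobolev function lies in a closed set almost everywhere, it does so quasi-everywhere.
- An $H^1$ function whose modulus is dominated by an $H^1_0$ function belongs to $H^1_0$.

Thus each $\lambda\in\mathbf K^*$ can be written $\lambda=\ell\nu$, where $\nu=e\cdot\lambda$ is a nonnegative measure and $\ell(x)\in B$. For $z\in H^1(\Omega)^m$ with values in $Q$, we put $\langle z,\lambda\rangle=\int z\cdot\ell\,d\nu$. This is the usual pairing when $z\in\mathbf K$. It vanishes exactly when $z\cdot\ell=0$ $\nu$-a.e.

For $S:E\to H^1(\Omega)^m$ and $T:E\to E^*$, our problem is
$$ICP(T,S,\mathbf K):\quad\begin{cases}\text{find }u\in E\text{ with }S(u)\in Q\text{ a.e.},\\ T(u)\in\mathbf K^*\text{ and }\langle S(u),T(u)\rangle=0.\end{cases}$$

The principal part of $S$ will be a map $s:\mathbb R^m\times\mathbb R^k\to\mathbb R^m$ of the variable $X=(y,p)$, where $p$ carries the data. We assume:

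**(H1)** $s$ is $L$-Lipschitz, and $\mu\cdot s$ is concave for every $\mu\in Q^*$.

**(H2)** There is $c>0$ such that, for all $(y,p)$ and all $z\in Q$, $\lambda\in Q^*\setminus\{0\}$ with $z\cdot\lambda=0$, some $\mu\in B$ satisfies
$$\mu\cdot z=0,\qquad \mu\cdot\big(s(y+\lambda,p)-s(y,p)\big)\ge c\,e\cdot\lambda .$$

For $Q=\mathbb R^m_+$, condition (H2) is **uniform strict semimonotonicity**:
$$\max_{i:\,\lambda_i>0}\big[s_i(y+\lambda,p)-s_i(y,p)\big]\ge c\sum_i\lambda_i\qquad(\lambda\ge0,\ \lambda\neq0).\tag{1}$$

The data range over $\mathcal P=p_0+H^1_0(\Omega)^k$, in one of two cases.

**Case I.** $Q$ is arbitrary, $s(0,0)=0$ and $p_0=0$.

**Case II.** $Q=\mathbb R^m_+$, $p_0\in H^1(\Omega)^k$, and the negative part of $s(0,p_0)$ belongs to $E$.

For $p\in\mathcal P$, we write $ICP(p)$ for the problem with $T(v)=Av$ and $S(v)=s(v,p)$. In Case I, $S$ maps $E$ into $E$, and the problem has exactly the form studied in [13]. Case II allows nonzero boundary values.

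**LEMMA 1.** Let $X\in\mathbb R^{m+k}$, $z\in Q$ and $\ell\in B$, with $z\cdot\ell=0$. Then there are $\mu\in B$ with $\mu\cdot z=0$ and a subgradient $\xi$ of $-\mu\cdot s$ at $X$ such that $|\xi|\le L$ and $\xi\cdot(\ell,0)\le-c$.

**PROOF.** For $t>0$ put $X_t=X-t(\ell,0)$. By (H2), some $\mu_t\in B$ orthogonal to $z$ satisfies $\mu_t\cdot(s(X)-s(X_t))\ge ct$. Any subgradient $\xi_t$ of $-\mu_t\cdot s$ at $X_t$ then has $|\xi_t|\le L$ and $\xi_t\cdot(\ell,0)\le-c$. Take a limit point of $(\mu_t,\xi_t)$ as $t\to0$. ∎

For regular data we follow the plan of [13]: solve the problem on a compact part of a cone, and then show that the truncation has no effect.

**PROPOSITION 1.** Let $\mathcal D$ be the convex hull of finitely many elements $p\in\mathcal P$ with $Ap\in L^\infty$, and let $G:E\times\mathcal D\to\mathcal D$ be continuous. Then there are $p\in\mathcal D$ and a solution $v$ of $ICP(p)$ such that $p=G(v,p)$.

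**PROOF.** Choose $\tau>c^{-1}L\max_{\mathcal D}\|Ap\|_\infty$. The set
$$\Lambda=\{\lambda\in L^\infty(\Omega)^m\mid \lambda\in Q^*,\ e\cdot\lambda\le\tau\text{ a.e.}\}$$
is convex and weak-star compact. By Rellich's theorem, $\lambda\mapsto v=A^{-1}\lambda$ is continuous from $\Lambda$ to $E$. The Kakutani–Fan–Glicksberg theorem therefore gives $(\lambda,p)\in\Lambda\times\mathcal D$ such that $p=G(v,p)$ and $\lambda$ minimizes $\lambda'\mapsto\int\lambda'\cdot s(v,p)$ on $\Lambda$.

Put $X=(v,p)$, and consider the convex $L$-Lipschitz function
$$\gamma(Y)=\max\big\{0,\ \max_{\mu\in B}(-\mu\cdot s(Y))\big\}.$$
In both cases, $\gamma(Y)\in H^1_0$ for every $Y\in X+(H^1_0)^{m+k}$.

We have $z:=s(X)+\gamma(X)e\in Q$. Pointwise minimization gives $\lambda\cdot s(X)=-\tau\gamma(X)$ a.e., so
$$0\le\lambda\cdot z=\gamma(X)(e\cdot\lambda-\tau)\le0 .$$
Hence $\lambda\cdot z=0$, and $e\cdot\lambda=\tau$ wherever $\gamma(X)>0$. It remains to prove that $\gamma(X)=0$.

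At almost every point there is $\xi\in\partial\gamma(X)$ with $\xi\cdot AX\le0$. Where $\gamma(X)=0$, take $\xi=0$. Elsewhere, apply Lemma 1 to $z$ and $\ell=\lambda/\tau$. Since $\mu\cdot z=0$ means $-\mu\cdot s(X)=\gamma(X)$, the resulting $\xi$ belongs to $\partial\gamma(X)$, and $\xi\cdot AX\le-c\tau+L|Ap|<0$.

For $\varepsilon>0$, solve
$$Y+\varepsilon AY=X,\quad Y-X\in(H^1_0)^{m+k};\qquad w+\varepsilon Aw=\gamma(X),\quad w\in H^1_0 .$$
As $\varepsilon\to0$, we have $Y\to X$ and $AY=(I+\varepsilon A)^{-1}AX\to AX$ in $L^2$. The maximum principle gives $h(Y)\le w$ for every affine $h\le\gamma$. Using countably many such $h$, we get $\gamma(Y)\le w$. Consequently
$$Aw=\frac{\gamma(X)-w}{\varepsilon}\le\frac{\gamma(X)-\gamma(Y)}{\varepsilon}\le\xi\cdot AY\le L|AY-AX|.$$
Thus $0\le\gamma(Y)\le w\le LA^{-1}|AY-AX|\to0$ in $L^2$, and $\gamma(X)=0$. ∎

To pass to general data we need the following test functions. Call a closed ball in $\mathbb R^{m+k}$ **admissible** if it is centered at the origin or if we are in Case II. Derivatives in $\mathbb R^{m+k}$ are denoted by $D$.

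**LEMMA 2.** Put $C_0=6(L+1)/c$. For every $\eta>0$ there is $C_\eta$ with the following property. Given an admissible ball of radius $\rho$, let $F$ be the set of its points $X$ with $s(X)\in Q$. Then some $\Phi\in C_c^\infty(\mathbb R^{m+k})$ satisfies, on $F$,
$$|D\Phi|\le C_0,\qquad D\Phi\otimes D\Phi\le\eta\rho\,D^2\Phi,\qquad|D^2\Phi|\le C_\eta/\rho,\tag{2}$$
$$D_y\Phi(X)\cdot\ell\le-1\quad\text{whenever }\ell\in B\text{ and }\ell\cdot s(X)=0.\tag{3}$$

**PROOF.** Let $X_0$ be the center. Replacing $s$ by $\rho^{-1}s(X_0+\rho\,\cdot)$ preserves (H1) and (H2) and reduces the problem to the unit ball. We may assume $F\ne\emptyset$.

In Case II this implies $s_i(0)\ge-L$. If $s_i(0)>2L$, subtract a constant from $s_i$ to make $s_i(0)=2L$. This component stays positive on the ball, so neither $F$ nor condition (3) changes. In both cases, then, $s$ belongs to the class $\mathcal S$ of maps satisfying (H1), (H2) and $|s(0)|\le2L\sqrt m$. This class is compact for locally uniform convergence.

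Put $\delta=c\eta/18$, and consider the compact set
$$\Gamma=\{(X,\ell)\in F\times B\mid\ell\cdot s(X)=0\}.$$
Let $\mathcal C$ be the convex set of smooth, convex, $(L+1)$-Lipschitz functions $\Psi$ with $|\Psi|<\delta$ on $F$. We claim that, for every $s\in\mathcal S$, some $\Psi\in\mathcal C$ satisfies
$$D_y\Psi(X)\cdot\ell<-c/2\quad\text{on }\Gamma.\tag{4}$$

Suppose not. Separation in $C(\Gamma)$ gives a probability measure $\pi$ on $\Gamma$ with
$$\int D_y\Psi(X)\cdot\ell\,d\pi\ge-c/2\qquad\text{for all }\Psi\in\mathcal C.\tag{5}$$
Let $\pi_0$ be its first marginal, and let $\bar\ell(X)$ be the conditional mean of $\ell$. Then $(X,\bar\ell(X))\in\Gamma$ for $\pi_0$-a.e. $X$. Lemma 1, with $z=s(X)$, provides $\xi(X)$ such that
$$|\xi(X)|\le L,\qquad \xi(X)\cdot(\bar\ell(X),0)\le-c,\qquad \xi(X)\cdot(Y-X)\le0\quad(Y\in F).$$
These conditions are closed in $(X,\bar\ell,\xi)$, so $\xi$ can be chosen Borel.

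Given a small $\varepsilon>0$, Lusin's theorem gives a compact set $Z\subset F$ with $\pi_0(Z)>1-\varepsilon$, on which these conditions hold and $\xi$ is continuous. Define
$$\Psi_0(Y)=\max\Big\{-\varepsilon,\ \max_{X\in Z}\big[\xi(X)\cdot(Y-X)+\varepsilon|Y|^2-\varepsilon|Y-X|^2\big]\Big\}.$$
The bracket is affine in $Y$. Hence $\Psi_0$ is convex and $(L+2\varepsilon)$-Lipschitz, and $|\Psi_0|\le\varepsilon$ on $F$. For $Y\in Z$, the maximum is attained only at $X=Y$. Thus $\Psi_0$ is differentiable at $Y$, with gradient $\xi(Y)+2\varepsilon Y$.

Sufficiently fine mollifications of $\Psi_0$ belong to $\mathcal C$, and their gradients converge to $D\Psi_0$ on $Z$. By (5),
$$-c/2\le(-c+2\varepsilon)(1-\varepsilon)+(L+1)\varepsilon .$$
This is false for small $\varepsilon$, which proves the claim.

The compact sets $F$ and $\Gamma$ depend upper semicontinuously on $s$. A function $\Psi$ that works for $s$ therefore works for all nearby members of $\mathcal S$. By compactness, finitely many functions $\Psi$ suffice for the whole class.

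Finally, put $\Phi=(\Psi+2\delta)^2/(c\delta)$ and cut it off away from the ball. On $F$ we have $D\Phi=\kappa D\Psi$ with $2/c\le\kappa\le6/c$, and
$$D^2\Phi\ge\frac{2}{c\delta}\,D\Psi\otimes D\Psi .$$
Together with (4), this gives (3) and the first two inequalities in (2). The last one holds because only finitely many $\Psi$ occur. ∎

## 3. PRINCIPAL RESULTS.

Up to and including Corollary 2, we assume (H1), (H2), and either Case I or Case II.

Let $v$ solve $ICP(p)$. A **majorant** is a function $N\in H^1_0$ with $N\ge|(v,p)|$ in Case I, or $N\ge|v|$ in Case II. The constants in Proposition 2 and Theorem 1 depend only on $m,k,Q,e,L,c,\alpha,\beta$, and on $\eta$ where indicated.

**PROPOSITION 2.** For every $\eta>0$ there is $C_\eta$ with the following property. Let $v$ solve $ICP(p)$, let $\nu=e\cdot Av$, let $N$ be a majorant, and let $\rho>0$. If $\chi\in H^1_0\cap L^\infty$ vanishes where $N>\rho$, then
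$$\int\chi^2d\nu\le\eta\rho\int|\nabla\chi|^2+\frac{C_\eta}{\rho}\int\chi^2|\nabla p|^2.\tag{6}$$

**PROOF.** Put $X=(v,p)$. Suppose first that $\chi$ vanishes wherever $X$ lies outside some admissible ball of radius $\rho$. Take $\Phi$ from Lemma 2, and put
$$H=\sum_{i,j}D_{ij}\Phi(X)\,\nabla X_i\cdot\nabla X_j .$$
Where $\chi\ne0$, the matrix $D^2\Phi(X)$ is positive semidefinite. There, ellipticity and (2) give
$$\sum_{i,j}D_{ij}\Phi(X)\,a\nabla X_i\cdot\nabla X_j\ge\alpha H,\qquad|\nabla(\Phi(X))|^2\le\eta\rho H,\qquad|\nabla(D\Phi(X))|^2\le\frac{C_\eta}{\rho}H .$$

Test $AX=(Av,Ap)$ with $\chi^2D\Phi(X)$. By Young's inequality,
$$\langle\chi^2D\Phi(X),AX\rangle\ge\frac\alpha2\int\chi^2H-\frac{2\beta^2}{\alpha}\eta\rho\int|\nabla\chi|^2 .$$
Complementarity and (3) give $\langle\chi^2D_y\Phi(X),Av\rangle\le-\int\chi^2d\nu$. Therefore
$$\int\chi^2d\nu+\frac\alpha2\int\chi^2H\le\frac{2\beta^2}{\alpha}\eta\rho\int|\nabla\chi|^2+\langle\chi^2D_p\Phi(X),Ap\rangle.\tag{7}$$
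The last term is at most
$$\beta\int|\nabla p|\Big(\chi^2\sqrt{C_\eta H/\rho}+2C_0|\chi||\nabla\chi|\Big)\le\frac\alpha2\int\chi^2H+\eta\rho\int|\nabla\chi|^2+\frac{C'_\eta}{\rho}\int\chi^2|\nabla p|^2 .$$
After renaming $\eta$, we obtain (6). This settles Case I.

In Case II, choose smooth functions $\theta_j$, $j\in\mathbb Z^k$, supported in $j+[-1,1]^k$, with $\sum\theta_j^2=1$ and $\sum|D\theta_j|^2\le C$. The first part applies to $\chi_j=\chi\,\theta_j(p/\rho)$, with the ball of center $(0,\rho j)$ and radius $\rho\sqrt{1+k}$. Since
$$\sum_j|\nabla\chi_j|^2\le|\nabla\chi|^2+C\rho^{-2}\chi^2|\nabla p|^2,$$
summing over $j$ and renaming $\eta$ again gives (6). ∎

**THEOREM 1.** The following statements hold.

1°) Every solution $v$ of $ICP(p)$ satisfies $\|\nabla v\|\le C\|\nabla p\|$.

2°) If $p_n\to p$ in $\mathcal P$ and $v_n$ solves $ICP(p_n)$, then a subsequence of $(v_n)$ converges in the norm of $E$ to a solution of $ICP(p)$.

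**PROOF.** Let $\varphi:\mathbb R\to[0,1]$ be $2$-Lipschitz, equal to $1$ on $[1,2]$, and zero outside $(1/2,4)$. For a majorant $N$ and $j\in\mathbb Z$, apply (6) with $\chi=\varphi(2^{-j}N)$ and $\rho=2^{j+2}$. This gives
$$\int_{\{2^j\le N<2^{j+1}\}}N\,d\nu\le\int_{\{2^{j-1}<N<2^{j+2}\}}\big(32\eta|\nabla N|^2+C_\eta|\nabla p|^2\big).\tag{8}$$

1°) Take $N=|(v,p)|$ in Case I and $N=|v|$ in Case II. Summing (8) over $j$, we get
$$\alpha\|\nabla v\|^2\le\langle v,Av\rangle\le\int N\,d\nu\le96\eta\big(\|\nabla v\|^2+\|\nabla p\|^2\big)+3C_\eta\|\nabla p\|^2 .$$
Choose $\eta=\alpha/192$.

2°) By 1°), we may assume that $v_n\to v$ weakly in $E$ and that $(v_n,p_n)\to(v,p)$ a.e. Put $\nu_n=e\cdot Av_n$ and $r_n=|v_n-v|$. Then
$$\alpha\|\nabla(v_n-v)\|^2\le\int r_n\,d\nu_n+o(1).\tag{9}$$
We use the majorants
$$N_n=|v_n|+|v|+\operatorname{dist}(\cdot,\partial\Omega),$$
with $|p_n|$ added in Case I. They are bounded in $H^1_0$, they dominate $r_n$, and they converge a.e. to a function $N$ with $0<N<\infty$ a.e.

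Fix $J\ge1$ and put $U_n=\{2^{-J}\le N_n<2^J\}$. Summing (8) over the remaining scales gives
$$\limsup_n\int_{\Omega\setminus U_n}r_n\,d\nu_n\le C\eta+3C_\eta\int_{\{N\le2^{1-J}\}\cup\{N\ge2^{J-1}\}}|\nabla p|^2,\tag{10}$$
where $C$ is independent of $J$ and $\eta$.

To treat $U_n$, put $\chi_n=\min\{r_n,(2^{J+1}-N_n)^+\}$. These functions are bounded in $H^1_0\cap L^\infty$, tend to zero a.e., and equal $r_n$ on $U_n$. In particular, $\int\chi_n^2|\nabla p_n|^2\to0$. Apply (6) with $\rho=2^{J+1}$. Its first coefficient can be made arbitrarily small, so $\int\chi_n^2d\nu_n\to0$. Moreover, $\nu_n(U_n)\le2^J\int N_n\,d\nu_n$ is bounded. By the Cauchy–Schwarz inequality,
$$\int_{U_n}r_n\,d\nu_n\to0 .$$
Now let $J\to\infty$ and then $\eta\to0$ in (10). By (9), $v_n\to v$ in $E$.

Clearly $Av\in\mathbf K^*$ and $s(v,p)\in Q$ a.e. For $0\le\zeta\in C_c^\infty(\Omega)$, the functions $\zeta s(v_n,p_n)$ converge weakly in $E$ to $\zeta s(v,p)$, while $Av_n\to Av$ in norm. Hence $\langle\zeta s(v,p),Av\rangle=0$ for all such $\zeta$, and $v$ solves $ICP(p)$. ∎

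We call a map **completely continuous** if it is continuous and takes bounded sets to relatively compact sets. On $E$, this includes the strongly continuous maps of [13].

**THEOREM 2.** Let $P:E\to H^1_0(\Omega)^k$ and $T_*:E\to E^*$. For $0\le t\le1$ put
$$S_t(u)=s\big(u,\,p_0+tP(u)\big),\qquad T_t(u)=Au+tT_*(u).$$
Suppose that:

1°) $P$ and $T_*$ are completely continuous;

2°) there is $r$ such that $\|\nabla u\|\le r$ whenever $u$ solves $ICP(T_t,S_t,\mathbf K)$ for some $t\in[0,1]$.

Then the solution set of $ICP(T_1,S_1,\mathbf K)$ is nonempty and compact in $E$.

**PROOF.** First let $G:E\times\mathcal P\to\mathcal P$ be any continuous map with relatively compact range. By the Lax–Milgram theorem, the elements $p$ with $Ap\in L^\infty$ are dense in $\mathcal P$. Schauder's projection therefore gives continuous maps $G_n$, uniformly within $1/n$ of $G$, with values in sets $\mathcal D_n$ as in Proposition 1.

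That proposition yields solutions $v_n$ of $ICP(p_n)$ with $p_n=G_n(v_n,p_n)$. The sequence $(p_n)$ is relatively compact. By Theorem 1, a subsequence of $(v_n,p_n)$ converges to a pair $(v,p)$ such that $v$ solves $ICP(p)$ and $p=G(v,p)$.

We apply this to $\hat s(y,p,w)=s(y+w,p)$, with parameter space $\mathcal P\times E$. This map satisfies our standing assumptions. Choose a continuous $\theta:\mathbb R\to[0,1]$ equal to $1$ on $[0,r]$ and to $0$ on $[r+1,\infty)$. Put
$$G(v,p,w)=\big(p_0+tP(u),\,-tA^{-1}T_*(u)\big),\qquad u=v+w,\quad t=\theta(\|\nabla u\|).$$
Its range is relatively compact. For the resulting triple $(v,p,w)$ we have $Av=T_t(u)$ and $\hat s(v,p,w)=S_t(u)$. Thus $u$ solves $ICP(T_t,S_t,\mathbf K)$, and 2°) forces $t=1$.

The solution set is bounded, so the corresponding parameters $(p,w)$ form a relatively compact set. Compactness now follows from Theorem 1 and the continuity of $P$ and $T_*$. ∎

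**COROLLARY 1.** The conclusion of Theorem 2 holds if $P$ and $T_*$ are completely continuous and
$$\|\nabla P(u)\|+\|T_*(u)\|_{E^*}=o(\|\nabla u\|)\qquad\text{as }\|\nabla u\|\to\infty .$$
In particular, $ICP(p)$ is solvable for every $p\in\mathcal P$.

**PROOF.** By Theorem 1 applied to $\hat s$, all solutions for $0\le t\le1$ satisfy
$$\|\nabla u\|\le C\big(\|\nabla p_0\|+\|\nabla P(u)\|+\|T_*(u)\|_{E^*}\big).$$
This gives assumption 2°). ∎

For example, $T_*(u)$ may be any bounded Carathéodory term $b(x,u,\nabla u)$, with arbitrary coupling between components. We also obtain an inequality of Lewy–Stampacchia type.

**COROLLARY 2.** If $Ap\in L^2$, then every solution of $ICP(p)$ satisfies $Av\in L^2$ and $|Av|\le C_0|Ap|$ a.e.

**PROOF.** In (7), take $\chi=\zeta\min\{1,(2-2|X|/\rho)^+\}$ with $\zeta\in C_c^\infty(\Omega)$. The last term is at most $C_0\int\zeta^2|Ap|$. Letting $\eta\to0$ and then $\rho\to\infty$ gives $\int\zeta^2d\nu\le C_0\int\zeta^2|Ap|$. ∎

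We now show that (H2) is necessary for the orthant. A matrix $R$ is **strictly semimonotone** if for every nonzero $\lambda\ge0$ there is $i$ with $\lambda_i>0$ and $(R\lambda)_i>0$. It is **completely-S** if for every nonempty index set $J$ there is $x\ge0$, supported in $J$, with $(Rx)_i>0$ for all $i\in J$. These two properties are equivalent [6], [7, Section 3.9].

Given $M:\mathbb R^m\to\mathbb R^m$, consider the system
$$u\in u_0+E,\qquad u\ge M(u)+\psi,\qquad Au\ge f,\qquad\langle u-M(u)-\psi,\,Au-f\rangle=0.\tag{11}$$
The data $f\in E^*$ and $\psi,u_0\in H^1(\Omega)^m$ are **compatible** if $(M(u_0)+\psi-u_0)^+\in E$.

**THEOREM 3.** Fix $\Omega$ and $A$. Let $M$ be Lipschitz with convex components, and put $s=I-M$. The following statements are equivalent.

1°) The map $s$ satisfies (1) for some $c>0$.

2°) Every matrix in the closure of $\{s'(y)\mid s\text{ is differentiable at }y\}$ is completely-S.

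3°) There is $C$ such that, for all compatible data, (11) has a solution with
$$\|\nabla u\|\le C\big(\|f\|_{E^*}+\|\nabla\psi\|+\|\nabla u_0\|\big).$$

If each $M_i$ is the maximum of finitely many affine functions, they are also equivalent to:

4°) The system (11) has a solution for all compatible data.

**PROOF.** *2°) implies 1°).* The function $(R,\lambda)\mapsto\max_{\lambda_i>0}(R\lambda)_i$ is lower semicontinuous. It is positive on the product of the compact set in 2°) and the unit simplex, so it is at least some $c>0$ there. If $s$ is differentiable at $y+\lambda$, concavity gives
$$s(y+\lambda)-s(y)\ge s'(y+\lambda)\lambda .$$
For each $\lambda$, inequality (1) thus holds for almost every $y$, and hence for every $y$.

*1°) implies 3°).* Let $w\in u_0+E$ solve $Aw=f$. Apply Corollary 1 and Theorem 1, in Case II, to the map $s(y+w)-\psi$ with parameter $p=p_0=(w,\psi)$. Then $u=v+w$ is the required solution.

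It is clear that 3°) implies 4°). For the two remaining implications, fix a point $y$ at which $R=s'(y)$ exists, a nonempty index set $J$, and a function $0\le\phi\in H^1_0$. Take the compatible data
$$f=0,\qquad u_0=y,\qquad\psi_i=s_i(y)+\phi\ \ (i\in J),\qquad\psi_i=s_i(y)-1\ \ (i\notin J).$$
If $u=y+v$ solves (11), the maximum principle and concavity give
$$v\ge0,\qquad(Rv)_i\ge\phi\quad(i\in J).\tag{12}$$

Let $L>0$ be a Lipschitz constant of $s$. For $i\notin J$, the measure $Av_i$ is carried by $\{s_i(y+v)=s_i(y)-1\}$, and $L|v|\ge1$ on this set. Its mass is therefore at most $L\langle|v|,Av_i\rangle\le L\beta\|\nabla v\|^2$. Put $V=\sum_{i\notin J}v_i$ and test $AV$ with $\min(V,t)$. We obtain
$$\|\nabla\min(V,t)\|^2\le Ct\,\|\nabla v\|^2\qquad(t>0).\tag{13}$$

*3°) implies 2°).* Fix $\phi\ne0$ and use the data above with $\varepsilon\phi$ in place of $\phi$. By 3°), there are solutions with $\|\nabla v_\varepsilon\|\le C\varepsilon$, where $C$ is independent of $y$. Taking $t=\varepsilon$ in (13) gives $\|\nabla\min(V_\varepsilon/\varepsilon,1)\|^2\le C\varepsilon$.

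A weak limit $\bar v$ of $v_\varepsilon/\varepsilon$ thus satisfies (12), and its components outside $J$ vanish. The vector $x=\int\bar v\big/\int\phi$ is nonnegative and supported in $J$. It satisfies $(Rx)_i\ge1$ on $J$, and it is bounded independently of $y$. Because of this bound, such a vector also exists for every limit of the matrices $s'(y)$. This proves 2°).

*4°) implies 2°).* There are now only finitely many matrices $s'(y)$. Suppose that one of them, $R$, fails the completely-S condition for the set $J$. By Ville's theorem of the alternative, there is a probability vector $\mu$ supported in $J$ with $(R^{\mathsf T}\mu)_j\le0$ for all $j\in J$. Then (12) gives
$$\phi\le\mu\cdot Rv\le C_1V\tag{14}$$
for some $C_1>0$. We construct a function $\phi$ for which this is impossible.

For open sets $U\Subset\Omega$, put
$$\operatorname{cap}U=\min\{\|\nabla w\|^2\mid w\in H^1_0,\ w\ge1\text{ a.e. on }U\}.$$
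These numbers are unbounded. Otherwise, exhaustion and weak compactness would give $1\in H^1_0$, contrary to Poincaré's inequality. Choose $U_j$ with $\kappa_j=\operatorname{cap}U_j\ge16^j$, and let $w_j\ge0$ be the minimizers. The series
$$\phi=\sum_j\kappa_j^{-3/4}w_j$$
converges in $H^1_0$. By (14), $V\ge t_j:=\kappa_j^{-3/4}/C_1$ on $U_j$. Hence, by (13),
$$\kappa_j\le t_j^{-2}\|\nabla\min(V,t_j)\|^2\le CC_1\|\nabla v\|^2\,\kappa_j^{3/4}.$$
This fails for large $j$. ∎

**REMARK 1.** Consider the obstacles
$$u_i\ge3u_{i+1}-3u_{i+2}+\psi_i,\qquad i\in\mathbb Z/4\mathbb Z .$$
Here $(R\lambda)_i=\lambda_i-3\lambda_{i+1}+3\lambda_{i+2}$. Let $\lambda\ge0$ be nonzero. If some entry vanishes, choose $i$ with $\lambda_i>0=\lambda_{i+1}$, which gives $(R\lambda)_i>0$. If no entry vanishes, use $\sum_i(R\lambda)_i=\sum_i\lambda_i>0$. Thus $R$ is strictly semimonotone, and the system is solvable for all compatible data.

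This obstacle map is not increasing, not compact and not a contraction. Moreover, no rescaling $\operatorname{diag}(d_i)R$ with $d_i>0$ is copositive, since that would require $9d_i\le4d_{i+1}$ for every $i$.

**REMARK 2.** Concavity cannot be omitted from Theorem 1. Take $\Omega=(0,5)$, $A=-d^2/dx^2$ and
$$v_i(x)=\min(x,i)\,\big(5-\max(x,i)\big),\qquad i=1,2,3,$$
so that $Av_i=5\delta_i$. Let $\Delta_i$ be the line through $v(i)$ parallel to the $i$-th axis. These lines are pairwise disjoint, and $\operatorname{dist}(v(x),\Delta_i)$ is bounded below by a positive multiple of $|x-i|$. Put
$$M_i(y)=\big(v_i(i)-\kappa\operatorname{dist}(y,\Delta_i)\big)^+,\qquad s=I-M .$$
For large $\kappa$, the $M_i$ have disjoint supports, $s(0)=0$, and $v$ is a nonzero solution with zero data.

Nevertheless (1) holds. After a fine mollification, the Jacobians of $s$ are uniformly bounded and all their principal minors equal $1$. For a small fixed $c>0$, the Jacobians of $g(y)=s(y)-c(e\cdot y)e$ therefore have positive principal minors. By the Gale–Nikaido theorem [11], applied to the coordinates in the support of a nonzero $\lambda\ge0$, one of these coordinates satisfies $g_i(y+\lambda)>g_i(y)$. Removing the mollification gives (1).
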